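\documentclass[smallextended]{svjour3}
\usepackage{latexsym,amssymb,amsmath}
\smartqed
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{{\rm Sol(VP)}}
\newcommand{\Solw}{{\rm Sol}^w{\rm (VP)}}
\newcommand{\Conn}{{\rm Conn}}
\newcommand{\cl}{{\rm cl}\,}
\newcommand{\col}[1]{[\![#1]\!]}
\newcommand{\clm}[2]{\medskip\noindent{\sc Claim #1.} \textit{#2}\par\smallskip}

\begin{document}
\title{\bf Connectedness of Solution Sets in Piecewise Linear Vector Optimization Is PSPACE-Complete for Two Criteria and Six Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\titlerunning{Connectedness of Solution Sets in Piecewise Linear Vector Optimization}
\maketitle

\begin{abstract}
The efficient and the weakly efficient solution sets of a convex piecewise linear vector optimization problem are connected. We determine how hard it is to recognize connectedness without convexity. The data are rational, the ordering cone is the nonnegative orthant, the numbers of criteria and of linear pieces are fixed, and the number of variables is not. For two criteria, the recognition problem is $\Pi_2^p$-complete with two pieces, $\Pi_3^p$-complete with three pieces, and PSPACE-complete with six or more pieces. With four or five pieces it is $\oplus$P-hard and belongs to MOD-PH, so six is the exact threshold unless PSPACE equals MOD-PH. For three or more criteria, two pieces give PSPACE-completeness. The lower bounds hold even when the feasible set is a polytope, the upper image is convex, and the two solution sets coincide. They limit the possible improvements of the connectedness theorem of Luan [Acta Math. Vietnam. \textbf{43}, 289--308 (2018)].
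\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be locally convex Hausdorff topological vector spaces. A mapping $f:X\to Y$ is \textit{piecewise linear with $m$ pieces} if $X$ is covered by polyhedral convex sets $P_1,\dots,P_m$ such that $f$ agrees on each $P_k$ with a continuous affine mapping $x\mapsto T_kx+b_k$. Let $D\subset X$ be a generalized polyhedral convex set, that is, the intersection of a polyhedral convex set with a closed affine subspace. Let $K\neq Y$ be a polyhedral convex cone in $Y$. These data define the problem
\begin{equation*}
{\rm (VP)} \qquad\quad {\rm Min}_K\big\{f(x)\mid x\in D\big\}.
\end{equation*}
The \textit{efficient solution set} $\Sol$ consists of the points $\bar x\in D$ for which no $x\in D$ satisfies $f(\bar x)-f(x)\in K\setminus(-K)$. Replacing $K\setminus(-K)$ by ${\rm int}\,K$, one obtains the \textit{weakly efficient solution set} $\Solw$. The set $f(D)+K$ is the \textit{upper image} of (VP). The problem is \textit{convex} if
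$$(1-\lambda)f(x)+\lambda f(x')-f((1-\lambda)x+\lambda x')\in K\quad (x,x'\in D,\ \lambda\in[0,1]).$$

The connectedness of the efficient solution set of a linear problem goes back to Arrow, Barankin, and Blackwell \cite{ABB}. For convex piecewise linear problems in normed spaces, connectedness theorems were proved by Zheng and Yang \cite{ZY08} for $\Solw$ and by Yang and Yen \cite{YY} for $\Sol$.

\medskip
Luan \cite{Luan} treated the general setting above. He proved that both solution sets of a convex problem are connected by line segments. For nonconvex problems, he decomposed the solution sets into finitely many semi-closed generalized polyhedra. His two examples have two pieces and a cone given by two inequalities, and they differ only in the sign of one absolute value. With one sign the problem is convex. With the other, both solution sets are disconnected.

\medskip
Fang, Meng, and Yang \cite{FMY} gave an algorithm that finds the efficient values of a piecewise linear bicriteria program. Zheng and Yang \cite{ZY20} extended the decomposition theorems to piecewise linear constraints. We know of no earlier complexity result on deciding whether the solution sets of a nonconvex piecewise linear problem are connected.

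\medskip
One would like to replace convexity by a verifiable condition that is both necessary and sufficient for connectedness, at least when there are few pieces. The purpose of this paper is to measure how complicated such a condition must be. We take $X=\R^n$, $Y=\R^q$, $K=\R^q_+$, and rational data, where $q$ and $m$ are fixed and $n$ is part of the input. For either solution set, deciding connectedness has the following complexity.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
pieces & $q=2$ & $q\geq3$\\ \hline
$m=2$ & $\Pi_2^p$-complete & PSPACE-complete\\
$m=3$ & $\Pi_3^p$-complete & PSPACE-complete\\
$m=4,5$ & $\oplus$P-hard, in MOD-PH & PSPACE-complete\\
$m\geq6$ & PSPACE-complete & PSPACE-complete
\end{tabular}
\end{center}
In all our hard instances the upper image is a convex polyhedron and the set of efficient values is homeomorphic to a cube.

\medskip
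The number six has an algebraic origin. The solutions of a bicriteria problem lie over the curve of efficient values in at most $m$ layers, one for each piece. If one layer is kept free as a siding, then $m-1$ disjoint strands of solutions can be permuted as one moves along the curve. The symmetric group $\mathfrak S_{m-1}$ is nonsolvable precisely when $m\geq6$.

\medskip
Several ideas are borrowed. The computational power of $\mathfrak S_5$ was discovered by Barrington \cite{Bar} and applied to PSPACE by Cai and Furst \cite{CF}. The solvable case was analyzed in \cite{BT,HLSVW}. Barrington, Lu, Miltersen, and Skyum \cite{BLMS} used monoids to relate reachability in planar mazes of constant width to quantifier alternation. Encodings of formulas by grid graphs appear in \cite{ABCDR}. Simulating computations by linear programs goes back to \cite{DLR}, and Sugishita and Carvalho \cite{SC} used a linear program with geometric weights to extract the digits of a real parameter. For general semilinear sets described by circuits, counting components is complete for polynomial space \cite{BC}. Our contribution is a translation, in both directions, between bicriteria problems with $m$ pieces and mazes with $m$ layers, together with the classification displayed above.

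\medskip
Section 2 collects definitions and known results. Section 3 realizes mazes by solution sets, and Section 4 reduces solution sets to graphs. The bicriteria case is treated in Section 5, which ends with an example. Section 6 deals with three or more criteria.

\section{Preliminaries}
Put $I_m=\{1,\dots,m\}$ and ${\bf 1}=(1,\dots,1)$. The empty set and the empty graph count as connected. Bijections are composed from left to right. The \textit{size} of rational data is the length of their binary encoding.

\begin{definition}
A \textit{problem of type $(q,m)$} is a problem (VP) with $X=\R^n$, $Y=\R^q$, and $K=\R^q_+$, where $D,P_1,\dots,P_m$ are given by lists of rational linear inequalities and all $T_k,b_k$ are rational. Given such a problem, $\Conn(q,m)$ asks whether $\Sol$ is connected, and $\Conn^w(q,m)$ asks whether $\Solw$ is connected.
\end{definition}

For fixed $m$, linear programming verifies in polynomial time that the sets $P_k$ cover $\R^n$ and that the affine mappings agree on the overlaps. Repeating a piece or a criterion changes neither solution set, so lower bounds persist when $q$ or $m$ increases. If $m=1$, the problem is convex and the answer is always positive. If $q=1$, the solution set is a union of $m$ polyhedra that can be computed in polynomial time, and one only has to inspect their intersection graph. We therefore assume that $q,m\geq2$.

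\medskip
Hardness refers to polynomial-time many-one reductions. We recall some standard facts (see \cite{Pap}). A language is in $\Pi_r^p$ if it is defined by $r$ alternating quantifiers over strings of polynomial length, beginning with $\forall$ and followed by a polynomial-time predicate. The truth problem for Boolean formulas with such a prefix is $\Pi_r^p$-complete. The union of these classes is the polynomial hierarchy PH. The truth problem for arbitrary closed prenex Boolean formulas is PSPACE-complete. Deciding whether a Boolean formula has an odd number of satisfying assignments is $\oplus$P-complete. The class MOD-PH is the closure of P under the quantifiers $\exists$, $\forall$, and those that count witnesses modulo a fixed integer. It is contained in PSPACE.

\begin{lemma}\label{size}{\rm (See \cite[Theorem~10.2]{Sch})}
If a nonempty polyhedron in $\R^n$ is defined by rational inequalities, each of size at most $s$, then it is generated by finitely many points and directions, each of size polynomial in $n$ and $s$. Conversely, if it is generated by points and directions of size at most $s$, then it is defined by inequalities, each of size polynomial in $n$ and $s$.
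\end{lemma}

\begin{lemma}\label{leaf}{\rm (See \cite{HLSVW})}
Let $\mathcal L$ be a regular language such that every group contained in its syntactic monoid is solvable. Suppose that each input $x$ determines a word $W(x)$ whose length and whose $i$-th letter are computable in polynomial time, the length and $i$ being written in binary. Then $\{x\mid W(x)\in\mathcal L\}$ belongs to {\rm MOD-PH}.
\end{lemma}

Let $G=\{0,\dots,N\}^d$ and $U=[0,N]^d$. A \textit{grid cube} is a subset of $U$ that is a product of $d$ sets of the form $\{i\}$ or $[i,i+1]$ with $i$ an integer. For $V\subset G$, let $|V|$ be the union of the grid cubes having all their vertices in $V$. The vertices of the smallest grid cube containing $u\in U$ are the points $c\in G$ with $\|u-c\|_\infty<1$. Hence
\begin{equation}\label{carrier}
u\notin|V|\iff \|u-c\|_\infty<1\ \text{ for some }c\in G\setminus V.
\end{equation}

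\begin{definition}
A \textit{$d$-dimensional maze with $m$ layers} is a family of sets $V_{kl}\subset G$, $k,l\in I_m$, such that $V_{kl}=V_{lk}\subset V_{kk}$. We regard it as a graph with the vertices $(c,k)$, $c\in V_{kk}$. The $k$-th \textit{layer} has an edge between the vertices $(c,k)$ and $(c',k)$ whenever $\|c-c'\|_1=1$. For $k\neq l$ and $c\in V_{kl}$, an edge called a \textit{rung} joins $(c,k)$ to $(c,l)$. The maze is \textit{covering} if $\bigcup_k|V_{kk}|=U$. A \textit{succinct maze} is given by $N$ in binary and by Boolean circuits that decide whether $c\in V_{kl}$ from the binary digits of $c$.
\end{definition}

The numbers $d$ and $m$ are always fixed. Polynomial-time algorithms can be converted into circuits in polynomial time. So, to specify a succinct maze, it suffices to give a polynomial-time membership test for the sets $V_{kl}$.

\section{Realization of Mazes by Solution Sets}
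All our lower bounds rest on the following construction.

\begin{theorem}\label{real}
From a succinct covering $d$-dimensional maze with $m$ layers, one can construct in polynomial time a problem of type $(d+1,m)$ such that:
\begin{description}
\item{\rm (a)} $D$ is a polytope and $f(x)=Tx+\min\{s_1,\dots,s_m\}{\bf 1}$, where $T$ is linear and $s_1,\dots,s_m$ are coordinates of $x$;
\item{\rm (b)} $f(D)+K$ is a convex polyhedron, and $f(\Sol)$ is homeomorphic to $U$;
\item{\rm (c)} $\Sol=\Solw$, and this set has the same number of connected components as the maze.
\end{description}
\end{theorem}

A \textit{network} is a list of rational affine functions $A_1,\dots,A_J$, where $A_j$ has $d+j-1$ arguments. Its \textit{gates} are the continuous functions
$$z_j(u)=\max\big\{0,A_j(u,z_1(u),\dots,z_{j-1}(u))\big\}\quad(u\in U).$$
A computation by affine operations, maxima, minima, and absolute values is simulated by a network of comparable size. Indeed, one can store each intermediate value $t$ as $\max\{0,t\}-\max\{0,-t\}$ and use the identity $\max\{t,t'\}=t'+\max\{0,t-t'\}$.

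\begin{lemma}\label{net}
Given $N$ and a circuit deciding membership in $V\subset G$, one can construct in polynomial time a network with a gate $a:U\to[0,1]$ whose zero set is $|V|$.
\end{lemma}
\noindent{\it Proof} \ Let $\nu$ be the least positive integer with $N<2^{\nu+2}$. For each $\rho\in\{0,1,2,3\}^d$ we compute two functions.

The first is $\delta_\rho(u)=\max_i{\rm dist}(u_i-\rho_i,4\mathbb Z)$. Start from $t=|u_i-\rho_i|\in[0,2^{\nu+2}]$, and replace $t$ by $|t-2^r|$ for $r=\nu+1,\dots,2$. These steps preserve the distance to $4\mathbb Z$ and end with $t\in[0,4]$. The distance is then $\min\{t,4-t\}$.

For the second function, start from $t=(u_i-\rho_i+1)/4$. For $r=\nu-1,\dots,0$, put
$$\beta_{i,r}=\min\big\{1,\max\{0,2(t-2^r)+1\}\big\}$$
and replace $t$ by $t-2^r\beta_{i,r}$. Feed the circuit with $\beta_{i,\nu-1},\dots,\beta_{i,0}$, followed by the two binary digits of $\rho_i$, as the digits of the $i$-th coordinate. Evaluate AND, OR, and NOT as minimum, maximum, and $t\mapsto1-t$. Let $\chi_\rho(u)$ be one minus the output.

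Suppose that $\delta_\rho(u)<1$. There is a unique integer point $c\equiv\rho\pmod 4$ with $\|u-c\|_\infty<1$, and it lies in $G$. Write $c_i=\rho_i+4j$. Then $0\leq j<2^\nu$, and the initial value of $t$ in the second computation lies in $(j,j+\frac12)$. By downward induction on $r$, the numbers $\beta_{i,r}$ are the binary digits of $j$. Thus $\chi_\rho(u)=0$ if $c\in V$, and $\chi_\rho(u)=1$ otherwise. By \eqref{carrier}, the function
$$a(u)=\max\Big\{0,\ \max_\rho\,\min\{\chi_\rho(u),1-\delta_\rho(u)\}\Big\}$$
has the required properties. $\hfill\Box$

\medskip\noindent
{\it Proof of Theorem~\ref{real}} \ By Lemma~\ref{net}, we obtain one network $A_1,\dots,A_J$ with gates $a_{kl}=z_{j(k,l)}:U\to[0,1]$ whose zero sets are $|V_{kl}|$. We take $j(k,l)=j(l,k)$. Choose an integer $\Lambda\geq1$ of polynomial size that bounds, for each $j$, the sum of the absolute values of the coefficients of $A_j$, including the constant term. Induction on $j$ gives
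\begin{equation}\label{lip}
z_j(u)\leq\Lambda^j(N+1),\qquad |z_j(u)-z_j(u')|\leq\Lambda^j\|u-u'\|_\infty\quad(u,u'\in U).
\end{equation}
Let $D$ be the set of all $x=(u,v,s)\in U\times[0,\Lambda^J(N+1)]^J\times[0,1]^m$ satisfying
$$v_j\geq A_j(u,v_1,\dots,v_{j-1})\quad(j=1,\dots,J),\qquad s_k+s_l\geq v_{j(k,l)}\quad(k,l\in I_m).$$
Put $\varepsilon=1/(8d\Lambda)$ and define
$$w(x)=\sum_{j=1}^J\varepsilon^jv_j+\min_k s_k,\qquad f(x)=\Big(u_1,\dots,u_d,-\sum_{i=1}^du_i\Big)+w(x){\bf 1}.$$
The mapping $f$ is linear on each of the sets $P_k=\{x\mid s_k\leq s_l\text{ for all }l\}$. The construction takes polynomial time, and (a) holds. Set $h(u)=\sum_j\varepsilon^jz_j(u)$. From \eqref{lip} we get
\begin{equation}\label{liph}
|h(u)-h(u')|\leq\frac1{7d}\|u-u'\|_\infty\quad(u,u'\in U).
\end{equation}

\clm{1}{If $(u,v,s)\in D$, then $\sum_j\varepsilon^jv_j\geq h(u)$, with equality if and only if $v=z(u)$.}
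Put $e_j=v_j-z_j(u)$, $\Delta=\sum_j\varepsilon^j|e_j|$, and
$$r_j=v_j-\max\{0,A_j(u,v_1,\dots,v_{j-1})\}\geq0.$$
Since $|e_j-r_j|\leq\Lambda\sum_{i<j}|e_i|$, we have
$$\sum_j\varepsilon^j|e_j-r_j|\leq\frac{\Lambda\varepsilon}{1-\varepsilon}\,\Delta\leq\frac\Delta4.$$
The inequality $r_j\geq0$ implies $e_j\geq|e_j|-2|e_j-r_j|$. Hence $\sum_j\varepsilon^je_j\geq\Delta/2$, which proves the claim.

\clm{2}{Let $u\in U$ and $k,l\in I_m$, possibly with $k=l$. The set $D$ contains a point $(u,z(u),s)$ with $s_k=s_l=0$ if and only if $u\in|V_{kl}|$.}
Such a point forces $a_{kl}(u)=0$. Conversely, if $u\in|V_{kl}|$, then $a_{kl}(u)=a_{kk}(u)=a_{ll}(u)=0$. We obtain a feasible point by setting $s_k=s_l=0$ and giving the other coordinates of $s$ the value $1$.

\medskip
Let $S_k=\{(u,v,s)\in D\mid v=z(u),\ s_k=0\}$ and $S=\bigcup_kS_k$. By Claim~1, $w(x)\geq h(u)$ on $D$, with equality exactly on $S$. Since the maze is covering, Claim~2 shows that every $u\in U$ is the first component of a point of $S$.

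\clm{3}{One has $\Sol=\Solw=S$, and {\rm (b)} holds.}
If $x\in D\setminus S$, choose $x'\in S$ with the same first component. Then $f(x)-f(x')$ is a positive multiple of ${\bf 1}$, so $x\notin\Solw$.

Now let $x\in S$ and $x'\in D$ satisfy $f(x')\leq f(x)$. Put $\xi=u'-u$ and $\gamma=w(x)-w(x')$. Then $\xi_i\leq\gamma$ for all $i$, and $-\sum_i\xi_i\leq\gamma$. Adding all these inequalities gives $\gamma\geq0$. Adding all but the $i$-th gives $-\xi_i\leq d\gamma$. By \eqref{liph},
$$\|\xi\|_\infty\leq d\gamma\leq d\big(h(u)-h(u')\big)\leq\tfrac17\|\xi\|_\infty.$$
Thus $\xi=0$, $\gamma=0$, and $f(x')=f(x)$. This shows that $x\in\Sol$. As $\Sol\subset\Solw$, the first assertion follows.

For $x\in D$ we have $Tx\leq f(x)$. By Claim~1, we also have $f(x')\leq Tx$ for every $x'\in S$ with the same first component as $x$. Hence $f(D)+K=T(D)+K$ is a convex polyhedron. Finally, $f(S)$ is the image of $U$ under the continuous injection $u\mapsto(u,-\sum_iu_i)+h(u){\bf 1}$.

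\clm{4}{The components of $S$ correspond bijectively to those of the maze.}
By Claim~2, the projection $x\mapsto u$ maps the compact set $S_k$ onto $|V_{kk}|$. Its fibres are convex, so the components of $S_k$ are the preimages of the components of $|V_{kk}|$. The latter correspond to the components of the $k$-th layer.

Let $k\neq l$. By Claim~2, a component of $S_k$ meets a component of $S_l$ if and only if their projections share a point of $|V_{kl}|$. Such a point can be moved within $|V_{kl}|$ to a point of $V_{kl}$. So the two components meet if and only if a rung joins the corresponding components of the layers. Since $S$ is the union of these finitely many compact connected sets, the claim follows. This proves the theorem. $\hfill\Box$

\begin{remark}
The connectedness proof in \cite[Section~3]{Luan} uses convexity twice: to show that $f(D)+K$ is convex, and to lift segments of efficient values to segments of solutions. Theorem~\ref{real} shows that the first property cannot replace the second. For $m=2$, the objective is a linear mapping minus $\frac12|s_1-s_2|{\bf 1}$. So it involves just one absolute value, like the nonconvex example in \cite[Section~4]{Luan}.
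\end{remark}

\begin{remark}
These examples can be placed in any infinite-dimensional locally convex Hausdorff space $X$. Take a continuous linear surjection $\pi:X\to\R^n$ and minimize $f\circ\pi$ over $\pi^{-1}(D)$. Both solution sets equal $\pi^{-1}(S)$, which is homeomorphic to $S\times\ker\pi$.
\end{remark}

\section{Reduction of the Solution Sets to Graphs}
The next theorem is the source of our upper bounds. Its second part is a converse to Theorem~\ref{real} for two criteria. The solution sets need not be closed or bounded.

\begin{theorem}\label{red}
Fix $q$ and $m$.
\begin{description}
\item{\rm (a)} $\Conn(q,m)$ and $\Conn^w(q,m)$ belong to {\rm PSPACE}.
\item{\rm (b)} From a problem of type $(2,m)$, one can construct in polynomial time a succinct one-dimensional maze with $m$ layers that is connected if and only if $\Sol$ is connected. The same holds for $\Solw$.
\end{description}
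\end{theorem}
\noindent{\it Proof} \ Let $(S,C)$ be either $(\Sol,K\setminus\{0\})$ or $(\Solw,{\rm int}\,K)$. For $k,l\in I_m$, put $Q_{kl}=f(D\cap P_k\cap P_l)$ and
\begin{equation}\label{Ekl}
E_{kl}=f(S\cap P_k\cap P_l)=Q_{kl}\setminus\bigcup_{j=1}^m(Q_{jj}+C).
\end{equation}
For rational $y$, linear programming decides in polynomial time whether $y\in E_{kl}$.

Applying Lemma~\ref{size} first in $\R^n$ and then in $\R^q$, we compute an integer $H\geq1$ of polynomial size with the following property. Each of the polyhedra $Q_{kl}$ and $Q_{jj}+K$ is defined by inequalities with integer coefficients of absolute value at most $H$. Consider the arrangement of \textit{all} hyperplanes in $\R^q$ with such coefficients. A \textit{cell} is a relatively open face of this arrangement. The closure of a cell is a union of cells. It contains no line, because the coordinate hyperplanes belong to the arrangement.

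\clm{1}{Each $E_{kl}$ is a union of cells.}
Suppose that $A=Q_{jj}+K$ is nonempty, and write $A=\{y\mid\langle a_i,y\rangle\geq\beta_i\text{ for all }i\}$ with coefficients as above. Then $a_i\geq0$. So, for every $e\in K$,
$$A+\{te\mid t>0\}=\{y\in A\mid\langle a_i,y\rangle>\beta_i\text{ whenever }\langle a_i,e\rangle>0\},$$
and this is a union of cells. The choice $e={\bf 1}$ gives $Q_{jj}+{\rm int}\,K$. The union over the coordinate vectors $e$ gives $Q_{jj}+(K\setminus\{0\})$. Now use \eqref{Ekl}.

\medskip
Let $\mathcal G$ be the graph whose vertices are the pairs $(\sigma,k)$, where $\sigma\subset E_{kk}$ is a cell. Two vertices $(\sigma,k)$ and $(\sigma',k)$ are joined if $\sigma'\subset\cl\sigma$. Two vertices $(\sigma,k)$ and $(\sigma,l)$ are joined if $\sigma\subset E_{kl}$.

\clm{2}{The set $S$ is connected if and only if $\mathcal G$ is connected. In that case, $S$ is connected by line segments.}
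The sets $F(\sigma,k)=D\cap P_k\cap f^{-1}(\sigma)$, indexed by the vertices of $\mathcal G$, are nonempty and convex, and their union is $S$. Consider an edge of the first kind, and take $x\in F(\sigma,k)$ and $x'\in F(\sigma',k)$. Since $\sigma$ is relatively open and $f$ is affine on $P_k$, the half-open segment $[x,x')$ lies in $F(\sigma,k)$. For an edge of the second kind, $F(\sigma,k)$ meets $F(\sigma,l)$. Hence $S$ is connected by line segments if $\mathcal G$ is connected.

Conversely, suppose that $x\in F(\sigma',l)\cap\cl F(\sigma,k)$. Then $x\in S\cap P_k\cap P_l$, so $f(x)\in\sigma'\cap E_{kl}\cap\cl\sigma$. It follows that $\sigma'\subset E_{kl}\subset E_{kk}$ and $\sigma'\subset\cl\sigma$. Thus $(\sigma,k)$ is connected to $(\sigma',l)$ through $(\sigma',k)$. Consequently, the components of $\mathcal G$ partition $S$ into finitely many nonempty relatively closed sets. The claim is proved.

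\clm{3}{Assertion {\rm (a)} holds.}
By Lemma~\ref{size}, the closure of a cell $\sigma$ contains $\dim\sigma+1$ affinely independent points of polynomial size. Their barycenter lies in $\sigma$. So each cell can be named by a rational point of polynomial size. Given two such points, we can decide in polynomial space whether their cells coincide, and whether one lies in the closure of the other, by running through all hyperplanes of the arrangement. Thus vertices and edges of $\mathcal G$ can be recognized in polynomial space. By Savitch's theorem (see \cite{Pap}), so can the connectedness of $\mathcal G$.

\medskip
From now on, let $q=2$. Put $\tau(y)=y_1-y_2$ and $J_{kl}=\tau(E_{kl})$.

\clm{4}{The components of the subgraph of $\mathcal G$ with second index $k$ correspond to the components of $J_{kk}$. For $k\neq l$, components $I$ of $J_{kk}$ and $I'$ of $J_{ll}$ are joined by an edge of $\mathcal G$ if and only if $I\cap I'\cap J_{kl}\neq\emptyset$.}
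The set $E=f(D)\setminus(f(D)+{\rm int}\,K)$ is closed and contains every $E_{kl}$. The mapping $\tau$ is injective on $E$, since points with the same image differ by a multiple of ${\bf 1}$. Hence $\tau$ maps the cells contained in $E$ onto pairwise disjoint points and open intervals. If $\sigma\subset E$, then $\cl\sigma\subset E$ and $\tau(\cl\sigma)=\cl\tau(\sigma)$. By injectivity, another cell $\sigma'\subset E$ lies in $\cl\sigma$ if and only if $\tau(\sigma')$ is an endpoint of $\tau(\sigma)$. This gives the first statement. The second follows from injectivity and Claim~1.

\clm{5}{Assertion {\rm (b)} holds.}
Let $B=4H^2$, and let $\mathcal F$ be the set of fractions in $[-B,B]$ with denominator at most $B$. By Cramer's rule, $\tau$ maps each zero-dimensional cell into $\mathcal F$. So every $J_{kl}$ is a union of points of $\mathcal F$ and of components of $\R\setminus\mathcal F$.

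Put $N=8B^2(B+1)$ and $t_{2i}=-B-1+i/(2B^2)$ for $0\leq i\leq N/2$. Distinct points of $\mathcal F$ are at distance at least $1/B^2$. Hence, for $i<N/2$, the interval $[t_{2i},t_{2i+2}]$ contains at most one of them. Let $t_{2i+1}$ be that point if it exists, and let $t_{2i+1}=t_{2i}$ otherwise. Continued fractions compute $t_{2i+1}$ in polynomial time (see \cite[Chapter~6]{Sch}).

The sequence $t_0,\dots,t_N$ is nondecreasing. It visits every point of $\mathcal F$ and every component of $\R\setminus\mathcal F$. Define a succinct maze by $V_{kl}=\{c\mid t_c\in J_{kl}\}$. The components of its $k$-th layer correspond to those of $J_{kk}$. Two components $I,I'$ in different layers $k,l$ are joined by a rung exactly when $I\cap I'\cap J_{kl}\neq\emptyset$. Claims~2 and 4 finish the proof. $\hfill\Box$

\section{Connectedness of the Solution Sets in the Bicriteria Case}
All mazes in this section are one-dimensional. The $c$-th \textit{column} of a maze is the graph on $\{k\mid c\in V_{kk}\}$ whose edges are the rungs at $c$. A maze with $m$ layers is thus a nonempty word over the finite alphabet of all graphs on subsets of $I_m$. A column that is a disjoint union of cliques is written by listing these cliques. For instance, $\col{12|3}$ has the vertices $1,2,3$ and one rung, between $1$ and $2$.

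\begin{theorem}\label{six}
For every fixed $m\geq6$, the problems $\Conn(2,m)$ and $\Conn^w(2,m)$ are {\rm PSPACE}-complete.
\end{theorem}

The proof uses the last layer as a siding.

\begin{lemma}\label{perm}
Fix $m\geq4$. Given $L$ in binary and a circuit that computes from $i\in\{1,\dots,L\}$ a permutation $\pi_i\in\mathfrak S_{m-1}$, one can construct in polynomial time a succinct covering maze with $m$ layers having the following property. It is connected if $\pi=\pi_1\cdots\pi_L$ moves the point $1$, and it has two components otherwise.
\end{lemma}
\noindent{\it Proof} \ Let $O_k$ be the column with vertex set $I_m\setminus\{k\}$ and no rungs. Let $R_{kl}$ be the column with vertex set $I_m$ and the single rung $kl$. Encode the identity by six copies of $O_m$, and encode a transposition $(k\ l)\in\mathfrak S_{m-1}$ by the word
\begin{equation}\label{swap}
R_{km}\,O_k\,R_{kl}\,O_l\,R_{lm}\,O_m.
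\end{equation}
Suppose that \eqref{swap} follows a column with vertex set $I_{m-1}$. The strand arriving in layer $k$ passes to layer $m$. The strand arriving in layer $l$ then passes to layer $k$. Finally, the first strand passes from layer $m$ to layer $l$. The columns $O_k$ and $O_l$ keep these two strands apart, and the remaining strands stay in their layers.

Write each $\pi_i$ as a product of exactly $m-2$ factors, each a transposition or the identity, and concatenate the resulting words. At both ends add the column $\col{1|2\cdots(m-1)}$. Any column of this maze is computable in polynomial time from its position. Each column omits at most one layer, so consecutive columns share a layer and the maze is covering.

Without the rungs of the two end columns, the maze has exactly $m-1$ components. The $k$-th of them joins vertex $k$ of the first column to vertex $\pi(k)$ of the last. The first column links the strands $2,\dots,m-1$. Since $m\geq4$, the last column links strand $1$ to another strand if and only if $\pi(1)\neq1$. $\hfill\Box$

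\medskip\noindent
{\it Proof of Theorem~\ref{six}} \ Membership is Theorem~\ref{red}(a). For hardness it suffices to take $m=6$. We recall the construction of \cite{Bar,CF}.

For a closed prenex Boolean formula $\Phi$, let $\Phi_0$ and $\Phi_1$ be obtained by deleting the first quantifier and substituting $0$ and $1$ for its variable. Negations are always put in prenex form. Barrington \cite{Bar} exhibited two $5$-cycles whose commutator is a $5$-cycle. By conjugation, every $5$-cycle $\zeta\in\mathfrak S_5$ can be written as $\xi\eta\xi^{-1}\eta^{-1}$ with $5$-cycles $\xi,\eta$. Fix such a representation for each $\zeta$.

If $\Phi$ has $r$ quantifiers, we define a sequence $W(\Phi,\zeta)$ of $4^r$ permutations whose product is $\zeta$ if $\Phi$ is true and the identity otherwise. For $r=0$, this requirement determines the only term. If $\Phi$ begins with $\forall$, take
$$W(\Phi_0,\xi)\,W(\Phi_1,\eta)\,W(\Phi_0,\xi^{-1})\,W(\Phi_1,\eta^{-1}).$$
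If $\Phi$ begins with $\exists$, take $W(\neg\Phi,\zeta^{-1})$ and multiply its last term on the right by $\zeta$. A prescribed term is computed in polynomial time by following one branch of the recursion.

A $5$-cycle moves the point $1$. Hence Lemma~\ref{perm} and Theorem~\ref{real} produce a problem of type $(2,6)$ whose solution sets are connected if and only if $\Phi$ is true. $\hfill\Box$

\medskip
With fewer pieces there is a stronger upper bound.

\begin{theorem}\label{five}
For $m=4$ and $m=5$, the problems $\Conn(2,m)$ and $\Conn^w(2,m)$ are $\oplus{\rm P}$-hard and belong to {\rm MOD-PH}.
\end{theorem}
\noindent{\it Proof} \ Given a Boolean formula, assign the transposition $(1\ 2)$ to each satisfying assignment and the identity to every other assignment. The product moves $1$ exactly when the number of satisfying assignments is odd. Lemma~\ref{perm} and Theorem~\ref{real} therefore give the hardness.

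Let $\mathcal L_m$ be the language of connected mazes with $m$ layers. By Theorem~\ref{red}(b) and Lemma~\ref{leaf}, it remains to show that $\mathcal L_m$ is regular and that its syntactic monoid contains only solvable groups.

The \textit{diagram} of a maze consists of the following data:
\begin{description}
\item{\rm (i)} the vertex sets of the first and of the last column;
\item{\rm (ii)} the equivalence relation that connectedness in the maze induces on the disjoint union of these two sets;
\item{\rm (iii)} the minimum of $2$ and the number of components meeting neither of these columns.
\end{description}
The diagram determines whether the maze is connected. The diagram of a concatenation depends only on the diagrams of the factors. So the diagrams form a finite semigroup $\mathcal D_m$, and $\mathcal L_m$ is regular. Its syntactic monoid is a quotient of $\mathcal D_m$ with an identity adjoined. Every group in a quotient of a finite monoid is the image of a group in that monoid. Since $\mathfrak S_4$ is solvable, the next claim completes the proof.

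\medskip\noindent
{\sc Claim.} \textit{Every group $\Gamma\subset\mathcal D_m$ embeds in $\mathfrak S_{m-1}$.}

\smallskip
We adapt the usual description of the subgroups of a partition monoid. Call a component of a maze \textit{transversal} if it meets both end columns. The \textit{left profile} of a diagram is the partition that (ii) induces on the first column, with the blocks lying in transversal components marked. The \textit{right profile} is defined in the same way from the last column.

When $g$ is replaced by $gg'$, the left partition can only become coarser, the union of its marked blocks can only shrink, and the number (iii) cannot decrease. Any two elements of $\Gamma$ are right multiples of each other. Hence they have the same left profile and the same number (iii). By symmetry, they have the same right profile. Let $r\leq m$ be the number of marked blocks on either side. An element $g\in\Gamma$ is determined by the bijection $\beta_g$ from the marked left blocks to the marked right blocks that its transversal components define.

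Concatenate two mazes with diagrams $g,g'\in\Gamma$. Each of the $r$ transversal components of the result contains a transversal component of each factor, and therefore exactly one. This defines a bijection $\mu$ from the marked right blocks to the marked left blocks. Connectedness among the vertices of the two middle columns is generated by the right partition of $g$, the left partition of $g'$, and the edges between these columns. So $\mu$ is independent of $g$ and $g'$. We obtain $\beta_{gg'}=\beta_g\mu\beta_{g'}$. Thus $g\mapsto\beta_g\mu$ embeds $\Gamma$ in $\mathfrak S_r$.

It remains to consider $r=m$. A transversal component meets every column. In this case, therefore, every column has $m$ vertices lying in distinct components, and these components are the layers. Hence $\beta_g$ is the same for all $g\in\Gamma$, and $\Gamma$ is trivial. $\hfill\Box$

\begin{theorem}\label{three}
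For $m=2$ and $m=3$, the problems $\Conn(2,m)$ and $\Conn^w(2,m)$ are $\Pi_m^p$-complete.
\end{theorem}
\noindent{\it Proof} \ By Theorems~\ref{real} and \ref{red}(b), it suffices to prove membership for succinct mazes and hardness for succinct covering mazes.

For membership, add an empty column at each end of the maze. A \textit{colouring} assigns one of two colours to each vertex so that adjacent vertices have the same colour. A column is \textit{mixed} if it receives both colours.

\clm{1}{A maze is disconnected if and only if one of the following holds:}
\begin{description}
\item{\rm (i)} \textit{for some $c$, no edge joins the columns $c$ and $c+1$, and there are vertices on both sides of this gap;}
\item{\rm (ii)} \textit{for some $p$ and $p'\geq p+2$, the part of the maze formed by the columns $p,\dots,p'$ has a colouring whose mixed columns are exactly $p+1,\dots,p'-1$.}
\end{description}

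Condition (i) clearly implies disconnectedness. A colouring as in (ii) extends to the whole maze by using one colour to the left of $p$ and one colour to the right of $p'$. So (ii) implies disconnectedness as well. Conversely, a disconnected maze has a colouring that uses both colours. If some column is mixed, a maximal run of mixed columns gives (ii). Otherwise, there are two nonempty columns of different colours with no nonempty column between them, and (i) holds.

\clm{2}{For $m=2,3$, connectedness of succinct mazes with $m$ layers is in $\Pi_m^p$.}
Condition (i) is in NP, so we only need to express (ii) by $m$ alternating quantifiers beginning with $\exists$. Call a column \textit{free} if it has $m$ vertices and no rung. Given $p$ and $p'\geq p+2$, call a position \textit{special} if it is $p$, $p'$, or the position of a nonfree column between them.

Since $m\leq3$, a nonfree column has at most two components. Hence every special column has at most one colouring of the kind demanded by (ii), up to exchanging the colours. It follows that the required colouring exists if and only if it exists on each part $i,\dots,j$ bounded by consecutive special positions. Indeed, the partial colourings can be pasted together from left to right, exchanging colours where necessary.

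All free columns strictly between $i$ and $j$ must be coloured alike. So the existence of a partial colouring depends only on the columns $i$ and $j$ and on which of the equalities $j=i+1$, $i=p$, $j=p'$ hold. It is therefore expressed by a polynomial-time predicate $\Theta(p,p',i,j)$. Condition (ii) now says that there exist $p$ and $p'\geq p+2$ such that, for all special $i<j$, either $\Theta(p,p',i,j)$ holds or there exists a special position strictly between $i$ and $j$. This has the form $\exists\forall\exists$.

If $m=2$, a nonfree column cannot be mixed. Then (ii) says that there exist $p$ and $p'\geq p+2$ such that $\Theta(p,p',p,p')$ holds and all columns strictly between $p$ and $p'$ are free. This has the form $\exists\forall$.

\clm{3}{For $m=2,3$, connectedness of succinct covering mazes with $m$ layers is $\Pi_m^p$-hard.}
Below, $\alpha,\beta,\gamma$ run through binary strings of a given length in lexicographic order, and $\varphi$ is a Boolean formula. In both constructions layer $1$ is present in every column, so the maze is covering. The lengths of the blocks do not depend on the values of $\varphi$, so the maze is succinct.

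For the sentence $\forall\alpha\exists\beta\,\varphi$, form one block for each $\alpha$. It consists of $\col{1}$, followed by one column for each $\beta$. This column is $\col{12}$ if $\varphi(\alpha,\beta)$ is true and $\col{1|2}$ otherwise. In each block, layer $2$ is a path, and it is linked to layer $1$ if and only if $\exists\beta\,\varphi(\alpha,\beta)$. Thus the maze is connected exactly when the sentence is true.

For the sentence $\forall\alpha\exists\beta\forall\gamma\,\varphi$, the block of $\alpha$ consists of $\col{1}$, followed by the words
\begin{equation}\label{bridge}
\col{12|3}\ \Big(\prod_\gamma W_{\alpha\beta\gamma}\Big)\ \col{1|23}\,\col{1|3}
\end{equation}
for all $\beta$. Here the product denotes concatenation, and
$$W_{\alpha\beta\gamma}=\begin{cases}\col{1|2|3}\,\col{1|2|3}&\text{if $\varphi(\alpha,\beta,\gamma)$ is true},\\ \col{1|3}\,\col{1|23}&\text{otherwise}.\end{cases}$$
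Layer $3$ has one component in each block. Within \eqref{bridge}, layer $2$ is cut into intervals at those $\gamma$ for which $\varphi$ is false. Every interval except the first has a rung to layer $3$ and none to layer $1$. The first interval has a rung to layer $1$, and it has a rung to layer $3$ if and only if there is no cut. So the whole block is connected to layer $1$ if and only if $\exists\beta\forall\gamma\,\varphi(\alpha,\beta,\gamma)$. This proves the claim and the theorem. $\hfill\Box$

\begin{remark}
These theorems restrict any condition that is equivalent to connectedness for bicriteria problems. With two pieces, such a condition cannot have short certificates verifiable in polynomial time unless ${\rm NP}={\rm coNP}$. With four pieces, it cannot be in PH unless PH collapses, because the inclusion $\oplus{\rm P}\subset{\rm PH}$ implies a collapse by Toda's theorem \cite{Toda}. Finally, the number six in Theorem~\ref{six} cannot be lowered unless PSPACE equals MOD-PH. For four and five pieces we have not identified a standard class for which the problem is complete.
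\end{remark}

The following example shows how parity enters the geometry.

\begin{example}
Apply Lemma~\ref{perm} with $m=4$ and $\pi_1=\dots=\pi_L=(1\ 2)$, and then apply Theorem~\ref{real}. The result is a bicriteria problem with four pieces whose size is polynomial in $\log L$. For every $L$, its efficient values form a single arc on the boundary of a convex polyhedron. The solution set lies over this arc in three strands. Two of them exchange their pieces $L$ times by way of $P_4$. At both ends of the arc, the strands lying in $P_2$ and $P_3$ meet. The solution set is connected if $L$ is odd, and it has two components if $L$ is even.
\end{example}

\section{Connectedness of the Solution Sets for Three or More Criteria}
With a third criterion the mazes become two-dimensional, and one absolute value in the objective is enough for PSPACE-hardness.

\begin{theorem}\label{plane}
For all fixed $q\geq3$ and $m\geq2$, the problems $\Conn(q,m)$ and $\Conn^w(q,m)$ are {\rm PSPACE}-complete.
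\end{theorem}
\noindent{\it Proof} \ Membership is Theorem~\ref{red}(a). For hardness it suffices to take $(q,m)=(3,2)$. We use the series-parallel encoding of formulas (compare \cite{ABCDR}), arranged so that every component contains a terminal.

Regard subsets of $\mathbb Z^2$ as graphs in which points at distance one are adjacent. Put $N_r=4^{r+1}$. For each closed prenex formula $\Phi$ with $r$ quantifiers, we construct a set $V(\Phi)\subset\{0,\dots,N_r\}^2$ such that:
\begin{description}
\item{\rm (i)} for $i\in\{0,1,N_r-1,N_r\}$, one has $(i,j)\in V(\Phi)$ if and only if $j=0$;
\item{\rm (ii)} every component contains one of the \textit{terminals} $(0,0)$ and $(N_r,0)$;
\item{\rm (iii)} the terminals lie in the same component if and only if $\Phi$ is true.
\end{description}

For $r=0$, take $\{0,1,3,4\}\times\{0\}$ and add the point $(2,0)$ if $\Phi$ is true. Suppose that $\Phi$ has $r+1$ quantifiers. With $\Phi_0,\Phi_1$ as in the proof of Theorem~\ref{six}, put
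$$(\Psi_1,\Psi_2,\Psi_3)=\begin{cases}(\Phi_0,\neg\Phi_0,\Phi_1)&\text{if $\Phi$ begins with $\forall$},\\ (\top,\Phi_0,\Phi_1)&\text{if $\Phi$ begins with $\exists$},\end{cases}$$
where $\top$ is a true formula with $r$ dummy quantifiers. In both cases $\Phi$ is equivalent to $\Psi_1\wedge(\Psi_2\vee\Psi_3)$, and at least one $\Psi_i$ is true. Writing $M=N_r$, define
\begin{align*}
V(\Phi)={}&V(\Psi_1)\cup\big((M,0)+V(\Psi_2)\big)\cup\big((M,2M)+V(\Psi_3)\big)\\
&\cup\big(\{M,2M\}\times\{0,\dots,2M\}\big)\cup\big(\{2M,\dots,4M\}\times\{0\}\big).
\end{align*}
Property (i) is preserved. By (i) for the three copies, each copy is attached to the rest of $V(\Phi)$ only at its terminals. The two vertical segments put the second and third copies in parallel, and the first copy is in series with this pair. This proves (iii). Every point is connected to $(0,0)$, $(M,0)$, or $(4M,0)$. Since some $\Psi_i$ is true, $(M,0)$ is connected to one of the other two points. This proves (ii).

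Membership of a point in $V(\Phi)$ is decided with at most one recursive call, hence in polynomial time. Consider the two-dimensional maze in which $V_{11}$ is the whole grid, $V_{22}=V(\Phi)$, and $V_{12}=V_{21}=\{(0,0)\}$. It is succinct and covering. By (ii) and (iii), it is connected if and only if $\Phi$ is true. An application of Theorem~\ref{real} completes the proof. $\hfill\Box$

\begin{remark}
Every hardness proof above passes through Theorem~\ref{real}. Hence the lower bounds in Theorems~\ref{six}--\ref{plane} hold for problems in which $D$ is a polytope, $f(D)+K$ is convex, and $\Sol=\Solw$. By Claim~2 in the proof of Theorem~\ref{red}, these four theorems also remain true with ``connected by line segments'' in place of ``connected''.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABCDR} Allender, E., Barrington, D.A.M., Chakraborty, T., Datta, S., Roy, S.: Planar and grid graph reachability problems. Theory Comput. Syst. \textbf{45}, 675--723 (2009)

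\bibitem{ABB} Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games, vol.~II, pp.~87--91. Princeton University Press, Princeton (1953)

\bibitem{Bar} Barrington, D.A.: Bounded-width polynomial-size branching programs recognize exactly those languages in ${\rm NC}^1$. J. Comput. System Sci. \textbf{38}, 150--164 (1989)

\bibitem{BLMS} Barrington, D.A.M., Lu, C.-J., Miltersen, P.B., Skyum, S.: Searching constant width mazes captures the ${\rm AC}^0$ hierarchy. In: STACS 98, Lecture Notes in Comput. Sci., vol.~1373, pp.~73--83. Springer, Berlin (1998)

\bibitem{BT} Barrington, D.A.M., Th\'erien, D.: Finite monoids and the fine structure of ${\rm NC}^1$. J. ACM \textbf{35}, 941--952 (1988)

\bibitem{BC} B\"urgisser, P., Cucker, F.: Counting complexity classes for numeric computations I: semilinear sets. SIAM J. Comput. \textbf{33}, 227--260 (2003)

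\bibitem{CF} Cai, J.-Y., Furst, M.: PSPACE survives constant-width bottlenecks. Internat. J. Found. Comput. Sci. \textbf{2}, 67--76 (1991)

\bibitem{DLR} Dobkin, D., Lipton, R.J., Reiss, S.: Linear programming is log-space hard for P. Inform. Process. Lett. \textbf{8}, 96--97 (1979)

\bibitem{FMY} Fang, Y.P., Meng, K., Yang, X.Q.: Piecewise linear multicriteria programs: the continuous case and its discontinuous generalization. Oper. Res. \textbf{60}, 398--409 (2012)

\bibitem{HLSVW} Hertrampf, U., Lautemann, C., Schwentick, T., Vollmer, H., Wagner, K.W.: On the power of polynomial time bit-reductions. In: Proceedings of the 8th Structure in Complexity Theory Conference, pp.~200--207. IEEE (1993)

\bibitem{Luan} Luan, N.N.: Piecewise linear vector optimization problems on locally convex Hausdorff topological vector spaces. Acta Math. Vietnam. \textbf{43}, 289--308 (2018). arXiv:1705.06893

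\bibitem{Pap} Papadimitriou, C.H.: Computational Complexity. Addison-Wesley, Reading (1994)

\bibitem{Sch} Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)

\bibitem{SC} Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126

\bibitem{Toda} Toda, S.: PP is as hard as the polynomial-time hierarchy. SIAM J. Comput. \textbf{20}, 865--877 (1991)

\bibitem{YY} Yang, X.Q., Yen, N.D.: Structure and weak sharp minimum of the Pareto solution set for piecewise linear multiobjective optimization. J. Optim. Theory Appl. \textbf{147}, 113--124 (2010)

\bibitem{ZY08} Zheng, X.Y., Yang, X.Q.: The structure of weak Pareto solution sets in piecewise linear multiobjective optimization in normed spaces. Sci. China Ser. A \textbf{51}, 1243--1256 (2008)

\bibitem{ZY20} Zheng, X.Y., Yang, X.Q.: Fully piecewise linear vector optimization problem. arXiv:2009.10540
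\end{thebibliography}

\end{document}
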